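# THE PRICE OF UNKNOWN NODE AVAILABILITY IN MARKOV CHAIN SGD WITH A WAITING TOKEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In token-based Markov chain SGD, unequal availability rates $p^s$ bias the objective. The existing correction needs the rates, and its convergence bound carries the factor $\max_s 1/p^s+\tau_{\rm mix}$. We ask how far this can be improved when the token may wait at a node and sees only its holder's availability. A randomized waiting rule removes the bias without the individual rates. In the leading term of the non-convex bound, it replaces $\max_s 1/p^s$ by $Z^2$, where $Z$ is the network average of $(p^s)^{-1/2}$. For strongly convex objectives with Lipschitz Hessian, we determine the asymptotic minimax constant over large networks as $Z\to\infty$. It is $(\sqrt v+Z)^2$ for known rates and $(\sqrt v+\sqrt{\pi/2}\,Z)^2$ for unknown rates, where the integer $v$ bounds the asymptotic variance of the chain. The lower bounds allow adaptive, biased algorithms with unlimited memory.

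## 1 INTRODUCTION

We study the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{s\in\mathcal S}\nu(s)f_s(\mathbf x),$$
where $\mathcal S$ is a set of $S$ nodes and $\nu$ is a probability distribution. (The letter $\pi$ is reserved for $3.14\ldots$) In Markov chain SGD, a token carries the model along a chain $M$ with stationary distribution $\nu$, and its holder takes a gradient step (Johansson et al., 2010; Even, 2023).

**The availability bias.** Anonymous (2027) lets node $s$ compute only with probability $p^s$. An unavailable node relays the token at once. That paper shows that unequal rates cause a persistent bias, and that the weights $1/p^s$ remove it. The resulting bound on the squared gradient norm is
$$\mathcal O\left(\frac{LF_0\Lambda}{T}+\Big(\frac{LF_0\varsigma^2\Lambda}{T}\Big)^{1/2}\right),\qquad \Lambda=\max_s\frac1{p^s}+\tau_{\rm mix}.\tag{1}$$
Two questions remain. Must the least available node set the speed? And what is lost when the rates are unknown?

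**A token that can wait.** We add one option to the model: the holder may keep the token for another iteration. Every iteration is charged, whether it is spent computing, relaying or waiting. A *visit* is the time between two consecutive moves of the chain.

In Algorithm 1, the token gives up after its $k$-th failure with probability $1/(2k)$. If it stays, its weight grows to compensate. Neither step uses $p^s$.

> **Algorithm 1: Markov chain SGD with randomized waiting**
>
> **Input:** $\mathbf x_0$, $s_0$, step size $\gamma$, participation probability $\theta\in(0,1]$.
>
> For each visit $j=0,\dots,n-1$:
> 1. With probability $1-\theta$, set $W_j=0$, spend one iteration as a relay, and go to Line 3.
> 2. Set $w=1/\theta$. For $k=1,2,\dots$ (one iteration each):
>    - If $s_j$ is available, set $W_j=w$ and go to Line 3.
>    - Otherwise, with probability $\frac1{2k}$, set $W_j=0$ and go to Line 3.
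>    - Otherwise, multiply $w$ by $\frac{2k}{2k-1}$.
> 3. Set $\mathbf x_{j+1}=\mathbf x_j-\gamma W_j\nabla f_{s_j}(\mathbf x_j)$ and draw $s_{j+1}\sim M(s_j,\cdot)$.

**Contributions.** Let $Z:=\sum_s\nu(s)/\sqrt{p^s}$.

- For smooth non-convex objectives with bounded heterogeneity, Algorithm 1 has no bias term, and its leading term has $\Lambda=Z^2+\tau_{\rm mix}$ (Theorem 1). Only its tuning uses information about the rates, and this information is aggregate.
- For strongly convex objectives with Lipschitz Hessian, a batched and averaged version attains the asymptotic constant $(\sqrt v+\sqrt{\pi/2}\,Z)^2$. With known rates, $(\sqrt v+Z)^2$ is attainable (Theorem 2).
- For large $Z$ and networks of size proportional to $T$, no algorithm improves either constant in the worst case (Theorem 3). When availability is the bottleneck, unknown rates therefore cost a factor $\pi/2$ in this regime.

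## 2 RELATED WORKS

### 2.1 Availability and Markov Chain SGD

The closest work is Anonymous (2027). Its lower bound concerns SGD with fixed weights, and it leaves adaptive weights aside. In federated learning, Wang & Ji (2024) estimate each client's weight from the gaps between its participations. Xiang et al. (2026) treat non-stationary availability, and Morishita (2026) bounds the error caused by misspecified weights. Our setting does not allow per-node estimation from a long history, because a token on a large network rarely returns to a node.

Under full availability, the dependence on $\tau_{\rm mix}$ is studied by Even (2023), Beznosikov et al. (2023) and Sarkar et al. (2026). Liu et al. (2026) use hops without updates to improve exploration, which is also the purpose of Line 1.

### 2.2 Randomized Truncation and Survey Sampling

Following up a random subsample of non-respondents is due to Hansen & Hurwitz (1946). Unbiased random truncation, with a square-root rule balancing work and variance, is developed by Rhee & Glynn (2015). Our waiting time has the law of Sibuya (1979) with parameter $1/2$. For known rates, $Z^2$ is the value of the classical cost-optimal stratified allocation (Cochran, 1977).

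These design formulas optimize over a prescribed family of unbiased estimators, for a given cost structure. To our knowledge, the factor $\pi/2$ for unknown rates, and its optimality among all algorithms, are new.

## 3 CONVERGENCE ANALYSIS

**Notations.** Let $p_{\min}=\min_sp^s$ and $F_0=f(\mathbf x_0)-\inf f$. Let $d(k)=\max_sd_{\rm TV}(M^k(s,\cdot),\nu)$ and $\tau_{\rm mix}=\min\{k\ge1:d(k)\le1/4\}$. The worst-case asymptotic variance of the chain is
$$V(M):=\sup_g\lim_{n\to\infty}\frac1n\,\mathbb E\Big\|\sum_{j<n}g_{s_j}\Big\|^2 .$$
The supremum is over vectors with $\|g_s\|\le1$ and $\sum_s\nu(s)g_s=0$. We always have $V(M)=\mathcal O(\tau_{\rm mix})$, and $V(M)\le1$ for i.i.d. sampling.

### 3.1 Assumptions

The first three assumptions are those of Anonymous (2027).

**Assumption 1.** *The chain $M$ is irreducible and aperiodic, with stationary distribution $\nu$.*

**Assumption 2.** *Every $f_s$ is $L$-smooth, and $f$ is bounded below.*

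**Assumption 3.** *For all $s$ and $\mathbf x$, $\|\nabla f_s(\mathbf x)-\nabla f(\mathbf x)\|\le\varsigma$.*

**Assumption 4.** *In each iteration, conditionally on the entire past, the holder $s$ is available with probability at least $p^s>0$.*

Assumption 4 allows availability to vary over time and to depend on the model. The *Bernoulli case* is the special case in which availability is independent of the past, with probability exactly $p^s$.

**Definition 1 (Token algorithm).** *In each iteration, a token algorithm observes the identity and the availability of the holder $s$. If $s$ is available, the algorithm may learn all of $f_s$. It then keeps the token in place or moves it by one fresh step of $M$. It knows $M$, may use unlimited memory and randomness, and eventually stops and outputs $\hat{\mathbf x}$. It has budget $T$ if its expected number of iterations is at most $T$.*

We say that the rates are *known* if we are in the Bernoulli case and the algorithm is given every $p^s$. Otherwise the algorithm is given only bounds on $Z$ and $p_{\min}$. Note that idle nodes do not log their own availability in this model. Put
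$$\kappa=\sqrt{\pi/2}\ \text{ for unknown rates},\qquad \kappa=1\ \text{ for known rates}.$$

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1–4, run Algorithm 1 from any node with $\theta=\tau_{\rm mix}^{-1/2}$, and output a uniformly chosen iterate. For every $T\ge1$, there are $n$ and $\gamma$ for which it has budget $T$ and*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2=\mathcal O\left(\frac{LF_0(\sqrt{\tau_{\rm mix}}+p_{\min}^{-1/2})(\sqrt{\tau_{\rm mix}}+Z)}{T}+\Big(\frac{LF_0\varsigma^2(Z^2+\tau_{\rm mix})}{T}\Big)^{1/2}\right).$$
*The choices of $n$ and $\gamma$ depend on the rates only through $Z$ and $p_{\min}$.*

*Proof ideas.* Let $\theta=1$ and condition on the time until the node becomes available. The weight then has mean one. By Wallis' product, its second moment is at most $\pi/2$ times the mean length of the visit. A Poisson-equation argument, as in Karimi et al. (2019), handles the chain. See Appendix A. □

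The next two theorems identify the sharp constant.

**Theorem 2.** *Let Assumptions 1–4 hold with $Z\le z$, $p_{\min}\ge p_0$, $V(M)\le v$ and $\tau_{\rm mix}\le\tau$. Let $f$ be $\mu$-strongly convex with $L_2$-Lipschitz Hessian, and let its minimizer satisfy $\|\mathbf x_0-\mathbf x_*\|\le\Delta$. There is a token algorithm with budget $T$ such that*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\frac{(\sqrt v+\kappa z)^2\varsigma^2+o(1)}{T}\qquad(T\to\infty).$$
*The $o(1)$ depends only on $z,p_0,v,\tau,L,\mu,L_2,\varsigma,\Delta$, and in particular not on $S$. If $v=1$, the constant $(\sqrt v+\kappa z)^2$ can be replaced by $\kappa^2z^2$.*

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $z_\varepsilon$ and $C_\varepsilon$ with the following property. Given $z\ge z_\varepsilon$ and an integer $v\ge1$, there are $p_0>0$, $\tau$ and $T_0$ such that, for every integer $T\ge T_0$, some chain satisfies Assumption 1 with*
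$$\nu\text{ uniform},\qquad S\le C_\varepsilon vT,\qquad V(M)\le(1+\varepsilon)v,\qquad\tau_{\rm mix}\le\tau,$$
*and is hard in the following sense.*

*Let $\mathcal H$ be the set of Bernoulli instances on this chain with $f_s(x)=\frac L2x^2-g_sx$ on $\mathbb R$ and $x_0=0$ that satisfy Assumption 3 and*
$$Z\le z,\qquad p_{\min}\ge p_0,\qquad LF_0\le C_\varepsilon(\sqrt v+z)^2\varsigma^2/T.$$
*Every token algorithm that has budget $T$ on all of $\mathcal H$ satisfies, on some instance in $\mathcal H$,*
$$\mathbb E|\nabla f(\hat x)|^2\ge(1-\varepsilon)\frac{(\sqrt v+\kappa z)^2\varsigma^2}{T}.$$
*For $v=1$, this holds even if the algorithm may choose the next holder freely.*

*Proof ideas.* We place a weak signal, proportional to $p^{-1/2}$, at nodes of rate $p$. If $p$ is known, an iteration at an unread node yields $p\cdot(p^{-1/2})^2=1$ unit of Fisher information. If $p$ is unknown, it yields $(\mathbb E\sqrt p)^2/\mathbb Ep$, computed under the posterior. We choose a prior close to that of a small multiple of a squared Gaussian, for which this ratio is $2/\pi$. Failures essentially just rescale the posterior, so the algorithm cannot raise the ratio by waiting. See Appendix C. □

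### 3.3 Implications

**Cost of unknown rates.** The instances of Theorem 3 are covered by Theorem 2, with $v$ replaced by $(1+\varepsilon)v$. The two bounds therefore agree as $\varepsilon\to0$. When $z^2\gg v$, the ratio of the minimax errors for unknown and known rates tends to $\pi/2$. For general $v$, the square roots of the mixing and availability costs add.

**The non-convex coefficient.** Suppose an algorithm guarantees $ALF_0/T+(\Lambda LF_0\varsigma^2/T)^{1/2}$, where $A$ and $\Lambda$ depend only on $z,p_0,\tau$. Apply Theorem 3 with $v=1$ and $\varepsilon=1/2$. On its instances the guarantee is $\mathcal O(Az^2\varsigma^2/T^2+\sqrt\Lambda\, z\varsigma^2/T)$. Letting $T\to\infty$ forces $\Lambda=\Omega(z^2)$ for large $z$. Thus $Z^2$ has the best possible order in a bound of this form, even with known rates. We do not claim that the exponent $T^{-1/2}$ is optimal for fixed $F_0$.

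### 3.4 Comparisons with Related Works

Since $Z\le p_{\min}^{-1/2}$, both terms of Theorem 1 are at most those of (1), up to constants. The price is that the token must be able to wait, and that $T$ is an expected running time.

Table 1 compares four unbiased rules. Under i.i.d. sampling, the leading constant is the product of the $\nu$-averages of the two middle columns. Never waiting and always waiting give the same product, so the gain comes from giving up at a suitable random time.

**Table 1: One visit to a node of rate $p$ (Bernoulli case, $\theta=1$).**

| Rule | Needs $p$ | Mean length | $\mathbb EW^2$ | Product |
|---|---|---|---|---|
| Never wait (Anonymous, 2027) | yes | $1$ | $1/p$ | $\sum_s\nu(s)/p^s$ |
| Always wait | no | $1/p$ | $1$ | $\sum_s\nu(s)/p^s$ |
| Known-rate rule (Appendix A.1) | yes | $p^{-1/2}$ | $p^{-1/2}$ | $Z^2$ |
| Algorithm 1 | no | $p^{-1/2}$ | $\le\frac\pi2p^{-1/2}$ | $\le\frac\pi2Z^2$ |

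## 4 EXAMPLES

Table 2 evaluates the formulas for uniform $\nu$. The gain is large when a minority of nodes is rarely available. The first row shows that our optimality is a worst-case statement: for equal, small rates, always waiting is better.

**Table 2: Availability factors.**

| Rates | $\max_s1/p^s$ | $\sum_s\nu(s)/p^s$ | $\frac\pi2Z^2$ |
|---|---|---|---|
| All equal to $p$ | $1/p$ | $1/p$ | $\pi/(2p)$ |
| $p^s=s/S$ for $s=1,\dots,S$ | $S$ | $\sim\ln S$ | $\le2\pi$ |
| 1% at $10^{-4}$, the rest at 1 | $10^4$ | $\approx101$ | $\approx6.2$ |

## 5 CONCLUSION

A token that can wait removes the availability bias without the individual rates, and its leading cost depends on the average of $(p^s)^{-1/2}$. For regular strongly convex problems on large networks with scarce availability, unknown rates cost a worst-case factor of $\pi/2$. We have not determined the exact constant for each individual distribution of rates.

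## APPENDIX

## A PROOF OF THEOREM 1

### A.1 Preliminaries

Let $\mathcal F_j$ be the history up to the arrival at $s_j$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Let $N_j$ be the number of iterations in visit $j$. Define
$$\omega_s=\frac{\kappa^2}{\theta\sqrt{p^s}},\qquad\bar\omega=\sum_s\nu(s)\omega_s=\frac{\kappa^2Z}{\theta},\qquad\omega_{\max}=\max_s\omega_s .$$

**The known-rate rule.** When $p=p^{s_j}$ is known, Line 2 is replaced as follows. If the first iteration fails, the token stays until the node is available with probability $\sqrt p/(1+\sqrt p)$, and leaves otherwise. Every success gets weight $1/(\theta\sqrt p)$.

### A.2 Supporting Lemmas

**Lemma 1.** *For either rule, with its value of $\kappa$, we have $W_j\ge0$ and*
$$\mathbb E_jW_j=1,\qquad\mathbb E_jW_j^2\le\omega_{s_j},\qquad\mathbb E_jN_j\le1-\theta+\theta/\sqrt{p^{s_j}}.$$
*Moreover, $\mathbb E_jW_j^4$ is bounded in terms of $\theta$ and $p_{\min}$.*

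*Proof.* It suffices to treat $\theta=1$. Write $p=p^{s_j}$.

The known-rate rule succeeds with probability $p+(\sqrt p-p)=\sqrt p$. Its mean length is $1+(\sqrt p-p)/p=p^{-1/2}$. The claims follow.

For Algorithm 1, let $q_k=\prod_{i=1}^{k-1}(1-\frac1{2i})$. Let $J$ be the first available iteration in the run of the visit where the token never gives up. By Assumption 4, $\mathbb P(J\ge k\mid\mathcal F_j)\le(1-p)^{k-1}$. The give-up coins are independent of $J$. Given $J$, the weight is therefore $1/q_J$ with probability $q_J$, and zero otherwise. Hence
$$\mathbb E_j[W_j\mid J]=1,\qquad\mathbb E_j[W_j^2\mid J]=\frac1{q_J},\qquad\mathbb E_j[N_j\mid J]=\sum_{k\le J}q_k=(2J-1)q_J,$$
where the last identity follows by induction. Wallis' product gives
$$(2k-1)q_k^2=\prod_{i=1}^{k-1}\Big(1-\frac1{4i^2}\Big)\ge\frac2\pi .$$
Thus $\mathbb E_jW_j^2\le\frac\pi2\mathbb E_jN_j$. By the binomial series,
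$$\mathbb E_jN_j\le\sum_{k\ge1}q_k(1-p)^{k-1}=p^{-1/2}.$$
Finally, $\mathbb E_j[W_j^4\mid J]=q_J^{-3}\le(\pi J)^{3/2}$, and $J$ has a geometric tail. □

**Lemma 2.** *Let $\tau\ge\tau_{\rm mix}$. Suppose $\|g_s\|\le G$ and $\sum_s\nu(s)g_s=0$. Then $\hat g=\sum_{k\ge0}M^kg$ satisfies $\hat g-M\hat g=g$ and $\|\hat g_s\|\le4\tau G$. Also,*
$$\sum_{j<n}\mathbb E\,\omega_{s_j}\le n\bar\omega+2\tau\omega_{\max},\qquad\sum_{j<n}\mathbb EN_j\le n(1-\theta+\theta Z)+\frac{2\tau\theta}{\sqrt{p_{\min}}}.\tag{2}$$

*Proof.* The standard bound $d(k)\le2^{-\lfloor k/\tau_{\rm mix}\rfloor}$ (Levin & Peres, 2017, Section 4.5) gives $\sum_kd(k)\le2\tau$. The first claim follows from $\|(M^kg)_s\|\le2d(k)G$.

The sequence $(s_j)$ is a Markov chain with matrix $M$, whatever the availability. So for $\phi\ge0$ we have $\mathbb E\phi(s_j)\le\sum_s\nu(s)\phi(s)+d(j)\max\phi$. Summing over $j$ and using Lemma 1 gives (2). □

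### A.3 Proof of Theorem 1

Write $\tau=\tau_{\rm mix}$ and $\Theta=\omega_{\max}+16\tau$.

**Step 1: One visit.** The map $\xi_s(\mathbf x)=\nabla f_s(\mathbf x)-\nabla f(\mathbf x)$ is bounded by $\varsigma$ and is $2L$-Lipschitz. By Lemma 2, $\hat\xi_s$ is bounded by $4\tau\varsigma$ and is $8\tau L$-Lipschitz. Put $\psi_s(\mathbf x)=\langle\nabla f(\mathbf x),\hat\xi_s(\mathbf x)\rangle$ and $G_j=\varsigma+\|\nabla f(\mathbf x_j)\|$. For every $s$,
$$|\psi_s(\mathbf x_{j+1})-\psi_s(\mathbf x_j)|\le8\tau LG_j\|\mathbf x_{j+1}-\mathbf x_j\|\le8\tau L\gamma W_jG_j^2 .$$
Smoothness and Lemmas 1 and 2 now give
$$\mathbb E_jf(\mathbf x_{j+1})\le f(\mathbf x_j)-\gamma\|\nabla f(\mathbf x_j)\|^2-\gamma\langle\nabla f(\mathbf x_j),\xi_{s_j}(\mathbf x_j)\rangle+\tfrac12L\gamma^2\omega_{s_j}G_j^2,$$
$$\mathbb E_j\psi_{s_{j+1}}(\mathbf x_{j+1})\ge\psi_{s_j}(\mathbf x_j)-\langle\nabla f(\mathbf x_j),\xi_{s_j}(\mathbf x_j)\rangle-8\tau L\gamma G_j^2 .$$
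The inner products cancel in $\Psi_j=f(\mathbf x_j)-\inf f-\gamma\psi_{s_j}(\mathbf x_j)$. Use $G_j^2\le2\varsigma^2+2\|\nabla f(\mathbf x_j)\|^2$. For $\gamma\le1/(2L\Theta)$ we obtain
$$\mathbb E_j\Psi_{j+1}\le\Psi_j-\frac\gamma2\|\nabla f(\mathbf x_j)\|^2+\gamma^2L(\omega_{s_j}+16\tau)\varsigma^2 .\tag{3}$$

**Step 2: Summation.** Since $\|\nabla f\|^2\le2L(f-\inf f)$,
$$\gamma|\psi_s(\mathbf x)|\le4\gamma\tau\varsigma\|\nabla f(\mathbf x)\|\le f(\mathbf x)-\inf f+8L\gamma^2\tau^2\varsigma^2 .$$
So $\Psi_0-\Psi_n\le2F_0+16L\gamma^2\tau^2\varsigma^2$. If $n\ge\Theta$, then $2\tau\omega_{\max}+16\tau^2\le2\tau n$. Summing (3) and using (2) gives
$$\frac1n\sum_{j<n}\mathbb E\|\nabla f(\mathbf x_j)\|^2\le\frac{4F_0}{\gamma n}+2\gamma L(\bar\omega+18\tau)\varsigma^2 .$$
Optimizing over $\gamma\le1/(2L\Theta)$ bounds the right side by
$$\mathcal O\Big(LF_0\Theta/n+\sqrt{LF_0\varsigma^2(\bar\omega+\tau)/n}\Big).\tag{4}$$

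**Step 3: The budget.** Take $n=\lfloor T/(3+\theta Z)\rfloor$. Since $\theta=\tau^{-1/2}$,
$$(3+\theta Z)\Theta=\mathcal O\big((\sqrt\tau+Z)(\sqrt\tau+p_{\min}^{-1/2})\big),\qquad(3+\theta Z)(\bar\omega+\tau)=\mathcal O(Z^2+\tau).$$
If $n\ge\Theta$, then $2\tau\theta/\sqrt{p_{\min}}\le2\omega_{\max}\le2n$. By (2) the budget is met, and (4) is the claimed bound.

If $n<\Theta$, make no visits and output $\mathbf x_0$. Here $T=\mathcal O((3+\theta Z)\Theta)$, so the first term of the theorem covers $\|\nabla f(\mathbf x_0)\|^2\le2LF_0$. □

## B PROOF OF THEOREM 2

In this section, constants may depend on the parameters listed in the theorem. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

**Lemma 3.** *Let $(g_s)$ and $G$ be $\mathcal F_j$-measurable with $\|g_s\|\le G$, and let $\bar g=\sum_s\nu(s)g_s$. Then*
$$\mathbb E_j\Big\|\sum_{i=j}^{j+B-1}(W_ig_{s_i}-\bar g)\Big\|^4=\mathcal O(G^4B^2).$$

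*Proof.* Let $\hat g$ be given by Lemma 2 for $g-\bar g$. The sum equals
$$\sum_i(W_i-1)g_{s_i}+\sum_i\big(\hat g_{s_{i+1}}-(M\hat g)_{s_i}\big)+\hat g_{s_j}-\hat g_{s_{j+B}} .$$
Both sums consist of martingale differences with conditional fourth moments $\mathcal O(G^4)$. Apply Burkholder's inequality $\|\sum_iX_i\|_4^2\le C\sum_i\|X_i\|_4^2$ conditionally on $\mathcal F_j$. □

**Step 1: The algorithm.** Set $\theta=\min\{1,\kappa/\sqrt v\}$. Let $n$ be the largest integer with
$$n(1-\theta+\theta z)+2\tau/\sqrt{p_0}\le T.$$
By (2), $n$ visits meet the budget. Use $R=\lfloor n^{1/4}\rfloor$ rounds of $B=\lfloor n/R\rfloor$ visits each. Starting from $\mathbf y_0=\mathbf x_0$, set
$$\mathbf y_{r+1}=\mathbf y_r-\frac1{LB}\sum_{j\in\text{round }r}W_j\nabla f_{s_j}(\mathbf y_r).$$
Let $r_0=\lfloor\sqrt R\rfloor$. Following Polyak & Juditsky (1992), output the average $\hat{\mathbf x}$ of $\mathbf y_{r_0},\dots,\mathbf y_{R-1}$.

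**Step 2: Localization.** Let $e_r(\mathbf x)=\frac1B\sum_{j\in\text{round }r}W_j\nabla f_{s_j}(\mathbf x)-\nabla f(\mathbf x)$. Lemma 3 gives
$$\|e_r(\mathbf x_*)\|_4=\mathcal O(B^{-1/2}),\qquad\|e_r(\mathbf y_r)-e_r(\mathbf x_*)\|_4=\mathcal O(B^{-1/2})\,\|\mathbf y_r-\mathbf x_*\|_4 .$$
An exact gradient step of size $1/L$ contracts by $1-\mu/L$. Hence, for large $n$,
$$\|\mathbf y_{r+1}-\mathbf x_*\|_4\le\Big(1-\frac\mu{2L}\Big)\|\mathbf y_r-\mathbf x_*\|_4+\mathcal O(B^{-1/2}).$$
It follows that $\|\mathbf y_r-\mathbf x_*\|_4=\mathcal O(B^{-1/2})$ for all $r\ge r_0$.

**Step 3: Linearization.** Expand $\nabla f$ at $\mathbf x_*$. Since the Hessian is Lipschitz, $\nabla f(\hat{\mathbf x})$ differs from the average of the $\nabla f(\mathbf y_r)$ by $\mathcal O(1/B)$ in $\|\cdot\|_2$. Now average the identity
$$\nabla f(\mathbf y_r)=L(\mathbf y_r-\mathbf y_{r+1})-e_r(\mathbf y_r).$$
The first term telescopes to $\mathcal O(1/(R\sqrt B))$. Replacing $e_r(\mathbf y_r)$ by $e_r(\mathbf x_*)$ costs $\mathcal O(1/B)$.

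Let $g_s=\nabla f_s(\mathbf x_*)$, which has $\nu$-mean zero and norm at most $\varsigma$. Summing over the $n'=(1-o(1))n$ visits of rounds $r\ge r_0$, we get
$$\Big\|\nabla f(\hat{\mathbf x})+\frac1{n'}\sum_jW_jg_{s_j}\Big\|_2=\mathcal O(n^{-5/8}).$$

**Step 4: The variance.** The variables $(W_j-1)g_{s_j}$ are martingale differences. They are also orthogonal to every $g_{s_i}$. This is clear for $i\le j$. For $i>j$, the mean of $g_{s_i}$ given the history through visit $j$ is $(M^{i-j}g)_{s_j}$, which is $\mathcal F_j$-measurable.

The stationary covariance of $g_{s_j}$ at lag $k$ is $\mathcal O(d(k))$, and $\mathbb E\langle g_{s_j},g_{s_{j+k}}\rangle$ differs from it by $\mathcal O(d(j)d(k))$. So $\mathbb E\|\sum_jg_{s_j}\|^2\le n'v\varsigma^2+\mathcal O(1)$. With Lemmas 1 and 2,
$$\mathbb E\Big\|\sum_jW_jg_{s_j}\Big\|^2\le n'\big(\kappa^2z/\theta-1+v\big)\varsigma^2+\mathcal O(1).$$
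Consequently,
$$T\,\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le(1-\theta+\theta z)\big(\kappa^2z/\theta-1+v\big)\varsigma^2+o(1).$$
If $v\ge\kappa^2$, the product is at most $(1+\theta z)(\kappa^2z/\theta+v)=(\sqrt v+\kappa z)^2$. If $v\le\kappa^2$, then $\theta=1$ and the product is $\kappa^2z^2+(v-1)z\le(\sqrt v+\kappa z)^2$. For $v=1$ it equals $\kappa^2z^2$. □

## C PROOF OF THEOREM 3

Take $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. We prove the theorem with errors $\mathcal O(\varepsilon)$ whose constants are universal. Rescaling $\varepsilon$ then gives the statement.

### C.1 Supporting Lemma

Define $r(a)=\Gamma(a+\frac12)^2/(a\Gamma(a)^2)$, so that $r(\frac12)=2/\pi$. By continuity, fix $\alpha\in(\frac12,1]$ with $r(\alpha)\le(1+\varepsilon)2/\pi$.

**Lemma 4.** *Let $\beta\ge1/\varepsilon$, $K\ge1$ and $h(p)=\min\{p^{-1/2},K\}$. The following holds for all sufficiently small $p_0>0$, simultaneously for all $b\ge\beta$. Let $p$ have the law ${\rm Beta}(a,b)$ conditioned on $p\ge p_0$, and let $\bar p=\mathbb Ep$.*

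1. *If $a=\alpha$, then $(\mathbb E[ph])^2/\bar p\le(1+\mathcal O(\varepsilon))\,2/\pi$.*
2. *If $a\ge\alpha+1$, then ${\rm Cov}(p,h)^2/(\bar p(1-\bar p))\le1/3$.*

*Proof.* Write $\mathbb E^0$ for expectation under the unconditioned Beta law. Conditioning raises $\mathbb Ep$ and lowers $\mathbb E[1/p]$. Both the conditioned and the unconditioned laws decrease stochastically in $b$.

*Part 1.* The Beta moment formula gives
$$\frac{(\mathbb E^0\sqrt p)^2}{\mathbb E^0p}=\frac{r(\alpha)}{r(\alpha+b)}.$$
Log-convexity gives $\Gamma(x+1)^2\le\Gamma(x+\frac12)\Gamma(x+\frac32)$, that is, $r(x)\ge x/(x+\frac12)$. So the ratio is at most $(1+\varepsilon)r(\alpha)$.

Let $b_0=\max\{\beta,4K^2\}$. Take $p_0$ so small that ${\rm Beta}(\alpha,b_0)$ gives mass at most $\varepsilon$ to $[0,p_0)$.

- For $b\le b_0$, we have $\mathbb E[ph]\le\mathbb E^0\sqrt p/(1-\varepsilon)$ and $\bar p\ge\mathbb E^0p$. The claim follows.
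- For $b>b_0$, we have $(\mathbb E[ph])^2/\bar p\le K^2\bar p\le K^2/((1-\varepsilon)b_0)\le1/2<2/\pi$.

*Part 2.* Let $\rho(p)\propto p^{a-1}(1-p)^{b-1}$ be the density on $[p_0,1]$, and put $k(p)=\int_p^1(t-\bar p)\rho(t)\,dt\ge0$. Integration by parts gives ${\rm Cov}(p,h)=\int_{p_0}^1h'k$. Since $\bar p\ge a/(a+b)$,
$$k(p)\le\int_p^1\Big(t-\frac a{a+b}\Big)\rho(t)\,dt=\frac{p(1-p)\rho(p)}{a+b}.$$
Using $|h'|\le\frac12p^{-3/2}$ and Cauchy–Schwarz,
$${\rm Cov}(p,h)^2\le\frac{\big(\mathbb E[p^{-1/2}(1-p)]\big)^2}{4(a+b)^2}\le\frac{(1-\bar p)\,\mathbb E[1/p]}{4(a+b)^2}.$$
Finally, $\mathbb E[1/p]\le(a+b-1)/(a-1)$ and $\bar p\ge a/(a+b)$. The ratio in Part 2 is thus at most $1/(4a(a-1))\le1/3$. □

### C.2 Proof of Theorem 3

**Step 1: The chain.** Take $m=T/\varepsilon^2$ directed paths of $v$ nodes each. With probability $\varepsilon$ the chain stays put. Otherwise it advances along its path, and from the last node it jumps to the first node of a uniformly random path.

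This chain is irreducible, aperiodic and doubly stochastic. The position within a path is a lazy rotation on $v$ points. After the first jump, the path index is uniform and independent of the position. Hence $\tau_{\rm mix}$ is bounded in terms of $v$ and $\varepsilon$ alone.

Complete traversals are i.i.d. Their length $\ell$ has mean $v/(1-\varepsilon)$ and variance $v\varepsilon/(1-\varepsilon)^2$. For a centered function bounded by one, the sum over a traversal has mean zero and norm at most $\ell$. The regenerative variance formula gives
$$V(M)\le\frac{\mathbb E\ell^2}{\mathbb E\ell}=\frac{v+\varepsilon}{1-\varepsilon}.$$

**Step 2: The random instance.** The mean of $p^{-1/2}$ under ${\rm Beta}(\alpha,\beta)$ is finite and continuous in $\beta$, and tends to infinity with $\beta$. Choose $z_\varepsilon\ge1/\varepsilon$ so that, for every $z\ge z_\varepsilon$, this mean equals $(1-2\varepsilon)z/\varepsilon$ for some $\beta\ge1/\varepsilon$.

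Let $Q$ be this Beta law conditioned on $p\ge p_0$. Choose $K$ large and then $p_0$ small, so that Lemma 4 holds and $\varepsilon\,\mathbb E_Qh\ge(1-4\varepsilon)z$. None of these choices depends on $T$.

Put $h_0=\sqrt v/\kappa$ and $u_0=(\varepsilon T)^{-1/2}$. Draw $u\in[-u_0,u_0]$ with density $u_0^{-1}\cos^2(\pi u/(2u_0))$. Take $T$ so large that $2u_0\max\{K,h_0\}\le\varepsilon$. Given $u$, generate rates and signs $y_s\in\{\pm1\}$ as follows.

- A fixed set of $(1-\varepsilon)m$ paths is *reliable*. Their nodes have rate 1. Each such path independently draws one common sign with mean $uh_0$.
- Each remaining node independently draws $p^s\sim Q$, and then a sign with mean $uh(p^s)$.

Set $g_s=\varsigma y_s/(1+\varepsilon)$, and let $\bar y$ be the average sign. Then $\nabla f(x)=Lx-\varsigma\bar y/(1+\varepsilon)$. Given $u$, the paths are independent, so
$$\mathbb E[\bar y\mid u]=uD,\qquad{\rm Var}(\bar y\mid u)\le\frac1m=\frac{\varepsilon^2}T,\qquad D:=(1-\varepsilon)h_0+\varepsilon\,\mathbb E_Qh.\tag{5}$$
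Here $1\le D\le\sqrt v+z$ and $\kappa D\ge(1-4\varepsilon)(\sqrt v+\kappa z)$.

Let $\mathcal G=\{Z\le z,\ |\bar y|\le2u_0D\}$. On $\mathcal G$ we have $|\bar y|\le\varepsilon$, so Assumption 3 holds. Also $LF_0\le2\varsigma^2D^2/(\varepsilon T)$. Hence the instance lies in $\mathcal H$.

The variable $Z$ is an average of bounded independent terms, and $\mathbb EZ\le1+(1-2\varepsilon)z\le(1-\varepsilon)z$. So $\mathbb P(Z>z)\to0$ as $T\to\infty$. By (5) and Chebyshev's inequality, $\mathbb P(|\bar y|>2u_0D)\le\varepsilon^3$. Thus $\mathbb P(\mathcal G^c)\le2\varepsilon^3$ for large $T$.

**Step 3: Information per iteration.** Let $\mathcal T$ be the running time of the algorithm, and interrupt it after $H=T/\varepsilon^2$ iterations. Then
$$\mathbb E\min\{\mathcal T,H\}\le T+H\,\mathbb P(\mathcal G^c)\le(1+2\varepsilon)T.$$

Condition on the random seeds of the algorithm and of the chain, whose laws do not involve $u$. The transcript then takes finitely many values, since an available node reveals only its sign. By the chain rule, its Fisher information $I(u)$ is the expected sum of the conditional Fisher informations of the individual iterations. For any adaptive choice of holders, the likelihood factors over the reliable paths and the unreliable nodes. Each conditional law therefore depends only on earlier observations of the current reliable path or unreliable node.

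Suppose first that the rates are unknown. Consider an unreliable node with $i$ earlier successes and $k$ earlier failures. In (a) and (b), expectations refer to ${\rm Beta}(\alpha+i,\beta+k)$ conditioned on $p\ge p_0$.

*(a) No earlier success.* The iteration fails with probability $1-\bar p$. It succeeds and reveals the sign $y$ with probability $(\bar p+uy\,\mathbb E[ph])/2$. By Lemma 4(1), its information is at most
$$\frac{(\mathbb E[ph])^2}{(1-\varepsilon^2)\,\bar p}\le(1+\mathcal O(\varepsilon))\frac2\pi .$$

*(b) The sign $y$ is already known.* The success probability and its derivative are
$$P(u)=\frac{\bar p+uy\,\mathbb E[ph]}{1+uy\,\mathbb Eh},\qquad P'(u)=\frac{y\,{\rm Cov}(p,h)}{(1+uy\,\mathbb Eh)^2}.$$
Since $|uh|\le\varepsilon$, both $P/\bar p$ and $(1-P)/(1-\bar p)$ are $1+\mathcal O(\varepsilon)$. By Lemma 4(2), the information $P'^2/(P(1-P))$ is at most $(1+\mathcal O(\varepsilon))/3$. Note that $1/3<2/\pi$.

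If the rates are known, condition on them too, since their law does not involve $u$. An iteration with no earlier success then has information at most $p\,h(p)^2/(1-\varepsilon^2)\le1/(1-\varepsilon^2)$. Later iterations have none.

In both settings, an iteration at an unreliable node has information at most $(1+\mathcal O(\varepsilon))/\kappa^2$.

*(c) Reliable paths.* The first iteration on such a path has information at most $h_0^2/(1-\varepsilon^2)=v/(\kappa^2(1-\varepsilon^2))$. Later iterations on it have none. The token spends at least $v$ iterations on each path it visits, except possibly the first and the last. This is the only use of the routing constraint, and it holds automatically when $v=1$.

Adding the contributions and averaging over $u$ and the seeds, we get, for large $T$,
$$\mathbb EI(u)\le\frac{1+\mathcal O(\varepsilon)}{\kappa^2}\big(\mathbb E\min\{\mathcal T,H\}+2v\big)\le(1+\mathcal O(\varepsilon))\frac T{\kappa^2}.$$

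**Step 4: From information to error.** Let $\hat u$ be $(1+\varepsilon)L\hat x/(\varsigma D)$ clipped to $[-u_0,u_0]$. If the algorithm was interrupted, let $\hat u=0$.

We use the van Trees inequality (Gill & Levit, 1995). For a smooth likelihood and a smooth prior that vanishes at its endpoints, every estimator satisfies
$$\mathbb E(\hat u-u)^2\ge\frac1{\mathbb EI(u)+I_0},$$
where $I_0$ is the Fisher information of the prior. Here $I_0=\pi^2/u_0^2=\pi^2\varepsilon T$. So $\mathbb E(\hat u-u)^2\ge(1-\mathcal O(\varepsilon))\kappa^2/T$.

Let $\mathcal E=\mathcal G\cap\{\mathcal T\le H\}$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le2\varepsilon^3+\varepsilon^2\le2\varepsilon^2$. The event $\mathcal E^c$ therefore contributes at most $4u_0^2\cdot2\varepsilon^2=8\varepsilon/T$, and
$$\mathbb E\big[(\hat u-u)^2\mathbf 1_{\mathcal E}\big]\ge(1-\mathcal O(\varepsilon))\frac{\kappa^2}T .$$
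On $\mathcal E$,
$$D|\hat u-u|\le\frac{1+\varepsilon}\varsigma|\nabla f(\hat x)|+|\bar y-uD| .$$
By (5), the last term has root mean square at most $\varepsilon/\sqrt T$. Minkowski's inequality yields
$$\mathbb E\big[|\nabla f(\hat x)|^2\mathbf 1_{\mathcal G}\big]\ge(1-\mathcal O(\varepsilon))\frac{\kappa^2D^2\varsigma^2}T\ge(1-\mathcal O(\varepsilon))\frac{(\sqrt v+\kappa z)^2\varsigma^2}T .$$
Every instance arising on $\mathcal G$ belongs to $\mathcal H$, so some instance in $\mathcal H$ has at least this error. □
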